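# The Sample Complexity of Input Convex Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Input convex neural networks (ICNNs) obtain convexity from sign constraints on their weights. We determine how these constraints affect the number of samples needed for learning. For arbitrary data they save only a constant factor. A ReLU ICNN with $p$ parameters and depth $L$, at most polynomial in its width, has VC dimension $\Theta(pL\log p)$, already in the plane. For smooth data, including all log-concave and Gaussian-perturbed bounded distributions, they remove the factor $L$. Error $\varepsilon$ is then reached with $O(p\log(pA/\varepsilon)/\varepsilon)$ samples, where $A$ is a smoothness parameter. This bound needs no restriction on weight magnitudes and also covers softplus, maxout and second-order cone ICNNs. A lower bound matches the transition between the two regimes. Convex networks without sign constraints keep the factor $L$. The upper bound comes from writing the network as a convex program and normalizing that program without destroying its sparsity.

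## 1 Introduction

Input convex neural networks (Amos et al., 2017) are a standard model for convex functions in control (Chen et al., 2019), optimal transport (Makkuva et al., 2020) and certifiably robust classification (Pfrommer et al., 2023). A network $f$ defines the convex decision region
$$K_f=\{x\in\mathbb R^d:f(x)\le0\}.$$
Experiments suggest that the sign constraints of an ICNN reduce overfitting (Sivaprasad et al., 2021). However, the guarantees we know for unrestricted weights are inherited from general networks. With $p$ parameters, $N$ units and depth $L$, they bound the VC dimension by $O(pL\log p)$ for ReLU (Bartlett et al., 2019) and by $O(p^2N^2)$ for softplus (Karpinski and Macintyre, 1997).

One obstacle to a better bound is cancellation. The ICNN
$$f(x)=M\operatorname{ReLU}(x+2)-M(x+2)+x$$
equals $x$ on $[-1,1]$. Increasing its first coefficient by a relative amount $2/M$ makes it positive on the whole interval. No fixed precision therefore suffices for the weights, and such effects can compound across layers.

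Lower bounds meet a different obstacle. Deep networks gain capacity by reading many digits of a stored real number, and a digit is not a convex function of that number. This leaves the question: *How many samples does a deep ICNN need, and do its sign constraints save any?*

Our starting point is the white-box view of Liu, Hu and Peng (2026a). They treat the network as a convex program solved by the forward pass, and they recover its affine supports from the dual solutions in order to certify inference. We use the same representation to count decision regions. Subtracting one affine support from each unit, and rescaling, makes the feasible set well conditioned. This change of variables creates no new connections between units, so $O(p)$ numbers of logarithmic precision describe the region approximately.

The paper makes three contributions.

(1) We prove that ICNN decision regions are determined up to a boundary layer of width $\delta$ by $O(p\log(p/\delta))$ bits. This gives classification and regression bounds with no depth factor.

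(2) We perform bit extraction with nonnegative weights. This determines the VC dimension of ReLU ICNNs and the dependence of their sample complexity on smoothness.

(3) We show that the saving comes from the sign constraints. Convexity of the computed function does not provide it.

The table gives the resulting sample complexities. It assumes width $m\ge d\ge2$ and depth $L\le m^{O(1)}$, with $A/\varepsilon$ a sufficiently large polynomial in $p$ in the last column.

| Class | Arbitrary data | Smooth data |
|---|---|---|
| ReLU ICNN | $\Theta(pL\log p/\varepsilon)$ | $\Theta(p\log p/\varepsilon)$ |
| Softplus ICNN | $\Omega(pL\log p/\varepsilon)$ | $\Theta(p\log p/\varepsilon)$ |
| Convex ReLU network, signs free | $\Theta(pL\log p/\varepsilon)$ | $\Theta(pL\log p/\varepsilon)$ |

## 2 Problem Statement

**Network model.** A *gate* is a convex function $\varphi:\mathbb R^k\to\mathbb R$ that is nondecreasing in each coordinate. It is *tame* if the preimages of its epigraph under all affine maps of $\mathbb R^{k+1}$ form a class of finite VC dimension. Every gate definable in the real exponential field is tame (Wilkie, 1996; Laskowski, 1992). Examples are ReLU, leaky ReLU, squared ReLU, softplus, ELU, $\max(a,b)$ and $(a_+^2+b_+^2)^{1/2}$. We fix a finite set $\Phi$ of tame gates containing the identity.

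An architecture consists of units $v=1,\dots,N$. Unit $v$ has a gate $\varphi_v\in\Phi$ of arity $k_v$ and predecessors $\operatorname{pa}(v)\subseteq\{1,\dots,v-1\}$. Its forward state is
$$z_v^\star(x)=\varphi_v\big(a_v(x,z^\star(x))\big),\qquad a_v(x,z)=W_vx+\sum_{u\in\operatorname{pa}(v)}U_{vu}z_u+b_v .$$
We require $U_{vu}\ge0$ and place no other condition on the parameters. The last gate is the identity, and $f=z_N^\star$. All forward states are convex by induction. The number of parameters is
$$p=\sum_vk_v\big(d+1+|\operatorname{pa}(v)|\big).$$
The second-order cone ICNNs of Liu et al. (2026b) fit this model with a constant factor more parameters, using squared ReLU and the two-input norm above.

The *standard architecture* has $L$ fully connected hidden layers of width $m$, each also reading $x$. For $d\le m$ it has $p=\Theta(m^2L)$.

**Learning problem and smoothness.** Write $B=[-1,1]^d$. Unmarked norms are $\ell_\infty$ norms. A *$\delta$-collar* is a set $(H+\delta B)\setminus H$ with $H$ compact and convex.

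**Definition 1 (Smooth distribution).** For $A\ge1$, a distribution $\mu$ is *$A$-smooth* if, in some affine coordinate system, $\mathbb E_\mu\|X\|\le1$ and every $\delta$-collar has measure at most $A\delta$. Every distribution is $\infty$-smooth.

**Proposition 2 (Examples).**

(a) If $X_0$ is any random vector in $B$, $G$ is an independent standard Gaussian and $0<\tau\le1$, then $X_0+\tau G$ is $(2d^2/\tau)$-smooth.

(b) A distribution whose density is at most $1/\sigma$ times a log-concave probability density is $(56d^4/\sigma^2)$-smooth.

Only $\log A$ will enter our bounds. For a class of networks, let $n^\star(\varepsilon,A)$ be the least sample size at which some learner has error at most $\varepsilon$ with probability at least $9/10$. This must hold for every $A$-smooth distribution and every target $\mathbf 1\{f>0\}$ from the class.

## 3 Geometry of ICNN Decision Regions

### 3.1 Lifted representation

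Fix a network and a number $\bar z$ larger than all its forward states on $B$. Define
$$Q=\big\{(x,z):\ x\in B,\ \ \varphi_v(a_v(x,z))\le z_v\le\bar z\ \ \forall v,\ \ z_N\le0\big\}. \tag{1}$$
This is a compact convex subset of $\mathbb R^D$, where $D=d+N\le p$.

**Proposition 3 (Least feasible state).** If $z_v\ge\varphi_v(a_v(x,z))$ for all $v$, then $z\ge z^\star(x)$. If $(x,z)\in Q$, then
$$\big(x,z_1^\star(x),\dots,z_u^\star(x),z_{u+1},\dots,z_N\big)\in Q\qquad(0\le u\le N).$$
The projection of $Q$ to the $x$-coordinates is $K_f\cap B$.

This is the value-function representation of Amos et al. (2017) and Liu et al. (2026a). We will use the fact that units can be lowered to their forward states one at a time.

### 3.2 Sparse normalization

**Proposition 4 (Normal form).** Suppose $f<0$ somewhere on $B$. Then $Q$ has nonempty interior. Let $q_0=(x_0,z_0)$ be its centroid, and let $\ell_u$ be an affine support of $z_u^\star$ at $x_0$. The coordinates
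$$s_u=\frac{z_u-\ell_u(x)}{z_{0,u}-z_u^\star(x_0)} \tag{2}$$
are well defined. In the coordinates $(x,s)$, the set $Q$ lies in $B\times[0,D+1]^N$ and contains the points
$$q_u=(x_0;\underbrace{0,\dots,0}_{u},1,\dots,1),\qquad 0\le u\le N. \tag{3}$$

Consecutive points in (3) differ by a coordinate vector. Hence an affine function bounded on $Q$ has bounded coefficients in $s$. Moreover, (2) mixes $z_u$ only with $x$, so each constraint still involves the same units.

### 3.3 A covering with no depth factor

**Theorem 5 (Boundary covering).** For every architecture and $\delta\in(0,1)$, there is a family of at most $(p/\delta)^{C_\Phi p}$ pairs of compact sets $K^-\subseteq K^+$ with two properties:

- Each difference $K^+\setminus K^-$ lies in a $\delta$-collar.
- For every choice of parameters, some pair satisfies $K^-\subseteq K_f\cap B\subseteq K^+$.

The constant $C_\Phi$ depends only on the gate set.

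To prove this, we round the normalized constraints of (1). Slightly tightening and relaxing the rounded system gives the two sets. Appendix B contains the proofs for this section.

## 4 Sample Complexity

### 4.1 Upper bounds

**Theorem 6 (Learning from smooth data).** Fix any architecture over $\Phi$. Draw $n$ independent examples $(X,Y)$ whose input distribution $\mu$ is $A$-smooth, with $A<\infty$. Each statement below holds with probability at least $1-\kappa$, where $C$ depends only on $\Phi$.

(a) If the labels come from a network of this architecture and
$$n\ge C\,\frac{p\log(pA/\varepsilon)+\log(1/\kappa)}{\varepsilon},$$
then every consistent network has error at most $\varepsilon$.

(b) For arbitrary binary labels, the same sample size with denominator $\varepsilon^2$ makes the training and population errors of all networks agree within $\varepsilon$.

(c) Let $Y\in[0,1]$ and $f_0=\mathbb E[Y\mid X]$. Let $\mathcal F$ consist of the network outputs clipped to $[0,1]$. Every $\hat g\in\mathcal F$ that minimizes the empirical mean squared error to within $1/n$ satisfies
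$$\|\hat g-f_0\|_{L^2(\mu)}^2\le3\inf_{g\in\mathcal F}\|g-f_0\|_{L^2(\mu)}^2+C\,\frac{p\log(pAn)+\log(1/\kappa)}{n}.$$

### 4.2 Bit extraction with nonnegative weights

We store a number $t\in[0,1]$ as the point
$$\Gamma(t)=\big(1-t^2,\ 1-(1-t)^2\big).$$
On this curve, a ReLU with nonnegative weights computes a parabolic bump in $t$. One layer of bumps removes the leading digit of $t$ and returns the remainder in the same encoding.

**Proposition 7 (Robust shattering).** Let $m\ge16$, $L\ge6$ and $1\le k\le\lfloor L/6\rfloor$. There are $M\ge c\,m^2Lk\log m$ squares with centers in $[0,1]^2$ and a common radius $\rho\le1/2$, where
$$\log(1/\rho)\le C\big(\log(mL)+k\log m\big),$$
with the following property. Every assignment of signs to the squares is realized, with $|f|\ge1/4$ on them, by a standard ReLU ICNN of width $m$ and depth $L$. All its weights other than biases are nonnegative. The constants $c,C>0$ are absolute.

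### 4.3 The optimal rate

**Theorem 8 (Sample complexity of ICNNs).** There are absolute constants $c,C>0$ such that the following holds. Let $m\ge16$, $L\ge6$, $2\le d\le m$, $\varepsilon\le1/16$ and $A\in[12d,\infty]$, with $A/\varepsilon\ge p^C$. Standard ReLU ICNNs satisfy
$$c\,\frac p\varepsilon\min\Big\{L\log m,\ \log\frac A\varepsilon\Big\}\ \le\ n^\star(\varepsilon,A)\ \le\ C\,\frac p\varepsilon\min\Big\{L\log(mL),\ \log\frac A\varepsilon\Big\}.$$
Their VC dimension lies between $cpL\log m$ and $CpL\log(mL)$. Both lower bounds also hold for softplus ICNNs.

The sample bounds match whenever $L\le m^{O(1)}$ or $\log(A/\varepsilon)=O(L\log m)$. Thus the full VC dimension matters only when $A/\varepsilon$ is exponential in the depth. The condition $d\ge2$ is necessary, since decision regions on a line are intervals.

### 4.4 Convexity without sign constraints

**Proposition 9 (The depth factor persists).** Assume the hypotheses of Theorem 8, with $m$ and $L$ above an absolute constant. Consider the standard ReLU networks with weights of arbitrary sign that compute a convex function on $\mathbb R^d$. This class has
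$$n^\star(\varepsilon,A)\ge c\,pL\log m/\varepsilon .$$

Appendix C proves Proposition 2 and the results of this section.

## 5 Conclusion and Discussion

The sign constraints of a ReLU ICNN leave its worst-case capacity unchanged in order, but they save a factor of the depth on smooth data. These results concern sample size and give no efficient training algorithm. The lower bounds assume $d\le m$ and polynomially large $A/\varepsilon$. When the depth is superpolynomial in the width, the VC bounds differ by the factor $\log(mL)/\log m$. The exact VC dimension of softplus ICNNs is also left open.

## References

- B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.
- E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
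- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.
- J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Programming, 2015.
- Y. Chen, Y. Shi, B. Zhang. Optimal control via neural networks: a convex approach. ICLR, 2019.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Inform. Comput., 1989.
- A. Gagneux, M. Massias, E. Soubies, R. Gribonval. Convexity in ReLU neural networks: beyond ICNNs? arXiv:2501.03017, 2025.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- S. Hanneke. The optimal sample complexity of PAC learning. JMLR, 2016.
- C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.
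- C. Hertrich, M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.
- M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. JCSS, 1997.
- A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.
- M. Laskowski. Vapnik–Chervonenkis classes of definable sets. J. London Math. Soc., 1992.
- K. Liu, J. Hu, W. Peng. Dual certified white-box inference for input convex neural networks. arXiv:2605.04722, 2026a.
- K. Liu, J. Hu, W. Peng. SOC-ICNN: from polyhedral to conic geometry for learning convex surrogate functions. arXiv:2604.22355, 2026b.
- G. Livshyts. Some remarks about the maximal perimeter of convex sets with respect to probability measures. Commun. Contemp. Math., 2021.
- A. Makkuva, A. Taghvaei, S. Oh, J. Lee. Optimal transport mapping via input convex neural networks. ICML, 2020.
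- S. Pfrommer, B. Anderson, J. Piet, S. Sojoudi. Asymmetric certified robustness via feature-convex neural networks. NeurIPS, 2023.
- T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. Math. Programming, 2013.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge, 2014.
- S. Sivaprasad, A. Singh, N. Manwani, V. Gandhi. The curious case of convex neural networks. ECML PKDD, 2021.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. JAMS, 1996.
- X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, 2017.

## Appendix A. Related Work

**Capacity of neural networks.** The scheme of a table lookup followed by bit extraction is due to Bartlett et al. (1998, 2019). Yang and Yang (2026) give recent memorization bounds in terms of width and depth. These works allow weights of both signs. Proposition 7 keeps the scheme and adds the parabolic encoding. Bounds without a depth factor are known under constraints on weight norms (Golowich et al., 2018), which Theorem 6 does not impose. Definition 1 follows the use of surface area in learning by Klivans et al. (2008). Polynomial perimeter bounds for log-concave measures are known (Livshyts, 2021), and we prove Proposition 2 for completeness.

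**ICNNs and extended formulations.** Gagneux et al. (2025), Bakaev et al. (2025), and Hertrich and Stargalla (2026) separate ICNNs from general networks in expressive power. Hertrich and Loho (2024) derive size lower bounds from the lifted program. The idea of counting convex sets by rescaling and rounding their lifts comes from Rothvoß (2013) and Briët et al. (2015). Their counts do not exploit sparsity. A dense lift of the standard architecture has about $N^2\asymp pL$ coefficients, so it would only recover the known bound. Proposition 4 reduces the count to $O(p)$.

## Appendix B. Proofs for the Geometry of ICNN Decision Regions

### B.1 Lifted representation

*Proof of Proposition 3.* The function $\varphi_v(a_v(x,z))$ is nondecreasing in $z$ and depends only on earlier units. Induction on $v$ gives $z_v\ge z_v^\star(x)$.

Now replace the first $u$ coordinates of $z$ by their forward states. The gate constraints for $v\le u$ become equalities. Those for $v>u$ remain valid because the gate values can only decrease. The upper bounds in (1) also remain valid.

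Finally, $(x,z)\in Q$ implies $f(x)\le z_N\le0$, and $x\in K_f\cap B$ implies $(x,z^\star(x))\in Q$. ∎

### B.2 Sparse normalization

We use Minkowski's centroid inequality (Schneider, 2014, §2.3). A convex body $Q\subset\mathbb R^D$ with centroid $q_0$ satisfies
$$q_0-(q-q_0)/D\in Q\qquad\text{for all }q\in Q. \tag{4}$$

*Proof of Proposition 4.* Choose $x$ in the interior of $B$ with $f(x)<0$. Set $z_v=\varphi_v(a_v(x,z))+\eta$ recursively. For small $\eta>0$, continuity makes every inequality in (1) strict. So $Q$ has nonempty interior, and $q_0$ is an interior point.

We can therefore decrease $z_{0,u}$ slightly without leaving $Q$. By Proposition 3, the denominator in (2) is positive.

On $Q$ we have $z_u\ge z_u^\star(x)\ge\ell_u(x)$, so $s_u\ge0$. Also $s_u(q_0)=1$. Applying $s_u$ to (4) gives $1-(s_u(q)-1)/D\ge0$, that is, $s_u(q)\le D+1$.

Since $\ell_u(x_0)=z_u^\star(x_0)$, the points (3) are those obtained from $q_0$ in Proposition 3. ∎

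### B.3 Boundary covering

*Proof of Theorem 5.* It suffices to take $\delta\le1/12$ and produce $12\delta$-collars. Write $K=K_f\cap B$. If $K$ is empty, use the pair $(\emptyset,\emptyset)$.

**Thin regions.** Call $K$ *thin* if $\omega^\top x$ varies by at most $\delta$ on $K$ for some $\omega$ with $\|\omega\|_1=1$. Choose $\tilde\omega$ from a $\delta$-net of the $\ell_1$ sphere and $\tilde c$ from a $\delta$-net of $[-1,1]$, so that
$$K\subseteq K^+:=\{x\in B:|\tilde\omega^\top x-\tilde c|\le3\delta\}.$$
There are at most $(3/\delta)^{d+1}$ such slabs. Put $K^-=\emptyset$ and $H=\{x\in2B:\tilde\omega^\top x=\tilde c+4\delta\}$. Moving in the direction $\operatorname{sign}\tilde\omega$ shows that $K^+\subseteq(H+7\delta B)\setminus H$.

From now on $K$ is not thin. We also assume, until the last step, that $f<0$ somewhere on $B$. We work in the coordinates of Proposition 4.

**Normalizing each constraint.** Write the gate constraint of unit $v$ as $Y_v(q)\in E_v$, where $Y_v=(a_v,z_v)$ and $E_v=\operatorname{epi}\varphi_v$. Treat $z_N\le0$ as constraint $v=0$, with $Y_0=(z_N,0)$ and $E_0$ the epigraph of the identity. The affine map $Y_v$ depends only on $x$ and on $s_u$ for $u\in I_v$, where $I_v=\operatorname{pa}(v)\cup\{v\}$ and $I_0=\{N\}$.

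The set $\mathcal Y=Y_v(Q)-Y_v(q_0)$ is a convex body in the range of the linear part of $Y_v$. Let $j=j_v$ be the dimension of that range. Then $j\le k_{\max}+1$, where $k_{\max}$ is the largest arity in $\Phi$. By (4),
$$\mathcal Y\subseteq D\,(\mathcal Y\cap-\mathcal Y).$$
Auerbach's lemma gives a linear isomorphism $\Theta_v$ from $\mathbb R^j$ to the range such that
$$B_j\subseteq\Theta_v^{-1}(\mathcal Y\cap-\mathcal Y)\subseteq jB_j,\qquad B_j=[-1,1]^j .$$
Define
$$y_v(q)=\Theta_v^{-1}\big(Y_v(q)-Y_v(q_0)\big),\qquad \mathcal C_v=\{y:Y_v(q_0)+\Theta_vy\in E_v\}.$$
For every $q\in\mathbb R^D$, constraint $v$ is equivalent to $y_v(q)\in\mathcal C_v$. With $R=(k_{\max}+1)D$, we have
$$B_j\subseteq\mathcal C_v,\qquad y_v(q_0)=0,\qquad \|y_v\|\le R\ \text{ on }Q. \tag{5}$$

**Rounding the coefficients.** Write
$$y_v(x,s)=\alpha_v(x)+\sum_{u\in I_v}\beta_{vu}s_u$$
with $\alpha_v$ affine. By (3), $\beta_{vu}=y_v(q_{u-1})-y_v(q_u)$, so $\|\beta_{vu}\|\le2R$.

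Every $x\in K$ lifts to a point of $Q$. Hence $\|\alpha_v\|\le S:=R+2RN(D+1)$ on $K$. Since $K$ is not thin, each coordinate of $\alpha_v$ has a linear part of $\ell_1$ norm at most $2S/\delta$. Its constant term is then at most $3S/\delta$ in absolute value.

Round all coefficients to multiples of $\delta/(d+1+N(D+1))$. The resulting maps satisfy
$$\|\tilde y_v-y_v\|\le\delta\quad\text{on }\mathcal B:=B\times[0,D+1]^N. \tag{6}$$
There are $\sum_vj_v(d+1+|I_v|)=O(p)$ coefficients, each with $(p/\delta)^{O_\Phi(1)}$ possible rounded values.

**Rounding the gates.** Let $\mathbb G=\delta\mathbb Z^j\cap RB_j$ and $P_v=\operatorname{conv}(\mathcal C_v\cap\mathbb G)$. Then
$$(1-\delta)(\mathcal C_v\cap RB_j)\subseteq P_v\subseteq\mathcal C_v. \tag{7}$$
Indeed, for $y$ in the left-hand set, convexity and $B_j\subseteq\mathcal C_v$ give $y+\delta B_j\subseteq\mathcal C_v\cap RB_j$. This cube contains all vertices of a grid cell containing $y$.

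The set $\mathcal C_v$ is an affine preimage of the epigraph of a tame gate. By the Sauer–Shelah lemma, it has only $(|\mathbb G|+1)^{O_\Phi(1)}$ possible traces on $\mathbb G$. So there are $(p/\delta)^{O_\Phi(1)}$ choices for each $P_v$.

**The pair.** Let $G_v(y)=\min\{t\ge0:y\in tP_v\}$. This function is convex and positively homogeneous. It is $2$-Lipschitz because $\frac12B_j\subseteq P_v$. Define
$$Q^-=\{q\in\mathcal B:G_v(\tilde y_v(q))\le1-2\delta\ \ \forall v\},$$
$$Q^+=\{q\in\mathcal B:G_v(\tilde y_v(q))\le1+4\delta\ \ \forall v\}.$$
Let $K^-$ and $K^+$ be their projections to the $x$-coordinates. The pair is determined by the dimensions $j_v$, the rounded coefficients and the polytopes $P_v$. Thus only $(p/\delta)^{O_\Phi(p)}$ pairs arise.

On $Q$, (5) and (7) give $G_v(y_v)\le(1-\delta)^{-1}\le1+2\delta$. By (6), $Q\subseteq Q^+$, so $K\subseteq K^+$.

On $Q^-$, (6) gives $G_v(y_v)\le1$. Hence every gate constraint holds and $z_N\le0$. Proposition 3 gives $K^-\subseteq K$.

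For $q\in Q^+$, put $q'=(1-6\delta)q+6\delta q_0\in\mathcal B$. Since $G_v(\tilde y_v(q_0))\le2\delta$,
$$G_v(\tilde y_v(q'))\le(1-6\delta)(1+4\delta)+12\delta^2\le1-2\delta .$$
So $q'\in Q^-$, and $K^+\subseteq K^-+12\delta B$. As $K^-$ is compact and convex, $K^+\setminus K^-$ lies in a $12\delta$-collar.

**Removing strict feasibility.** For a general nonempty $K$ that is not thin, apply the construction to $f-\eta$ with $\eta>0$. The family of pairs is finite, so one pair serves along a sequence $\eta\downarrow0$. The sets $K_{f-\eta}\cap B$ decrease to $K$, so that pair also encloses $K$. ∎

## Appendix C. Proofs for the Sample Complexity

### C.1 Smooth distributions

For a probability density $\pi$, put $a_i=\int\sup_{x_i}\pi(x)\,dx_{-i}$. Every $\delta$-collar has measure at most
$$2\delta\sum_ia_i. \tag{8}$$
To see this, add the segments $\delta[-e_i,e_i]$ to $H$ one at a time. At step $i$, convexity shows that the added set meets each line parallel to $e_i$ in length at most $2\delta$.

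Collar bounds are preserved by mixtures. If $\mathbb E\|X\|\le T$ and collars have measure at most $a\delta$, rescaling shows that $X$ is $aT$-smooth.

*Proof of Proposition 2.* For (a), condition on $X_0$. Then $a_i=1/(\tau\sqrt{2\pi})$, so collars have measure at most $d\delta/\tau$. Also $\mathbb E\|X_0+\tau G\|\le2d$.

For (b), let $\pi$ be the log-concave density, taken upper semicontinuous, with mode $x^\ast$. Put $\psi=\log(\pi(x^\ast)/\pi)$ and $\Omega=\{\psi\le d\}$. By John's theorem we may assume $B\subseteq\Omega\subseteq d^2B$.

Let $t=1/(2d)$. For $|s|\le1$, log-concavity gives
$$\pi\big((1-t)x+tse_i\big)\ge e^{-1/2}\pi(x).$$
So the marginal density of $X_{-i}$ at $(1-t)x_{-i}$ is at least $2te^{-1/2}\sup_{x_i}\pi(x)$. Integrating and using $(1-t)^{d-1}\ge1/2$ gives $a_i\le4d$. Collars therefore have $\pi$-measure at most $8d^2\delta$.

Convexity of $\psi$ gives $x^\ast+(x-x^\ast)/(1+\psi(x)/d)\in\Omega$. Thus $\|x\|\le d^2+2d^2(1+\psi(x)/d)$. Moreover,
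$$\mathbb E_\pi e^{\psi/2}=\int\sqrt{\pi(x)\pi(x^\ast)}\,dx\le\int\pi\Big(\frac{x+x^\ast}2\Big)dx=2^d .$$
Jensen's inequality gives $\mathbb E_\pi\psi\le2d$, and hence $\mathbb E_\pi\|X\|\le7d^2$. Passing to the dominated distribution multiplies each of the two bounds by $1/\sigma$. ∎

### C.2 Upper bounds

*Proof of Theorem 6.* The network class is invariant under invertible affine changes of $x$, so we use the coordinates of Definition 1.

Fix $\epsilon\in(0,1)$. By Markov's inequality, the complement of $(2/\epsilon)B$ has measure at most $\epsilon/2$. Apply Theorem 5 on this cube with $\delta=\epsilon^2/(4A)$, and add the complement of the cube to every $K^+$. We obtain at most
$$\mathcal N(\epsilon)=(pA/\epsilon)^{O_\Phi(p)}$$
pairs with $\mu(K^+\setminus K^-)\le\epsilon$. Every $K_f$ lies between the two sets of some pair.

(a) Take $\epsilon=\varepsilon/2$, and let $K^\ast$ be the target region. If $K_f$ has error above $\varepsilon$, its error set contains
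$$(K^-\setminus K^\ast)\cup(K^\ast\setminus K^+),$$
which has measure above $\varepsilon/2$. The probability that the sample misses one of these sets is at most $\mathcal N(\varepsilon/2)e^{-n\varepsilon/2}$.

(b) Each pair sandwiches the classification loss between two indicators whose means differ by at most $\varepsilon/2$. Apply Hoeffding's inequality to these $2\mathcal N(\varepsilon/2)$ indicators.

(c) The function $f(x)-t$ is an ICNN on $\mathbb R^{d+1}$ with at most $2p$ parameters. Under $\mu\otimes\operatorname{Unif}[0,1]$, a $\delta$-collar has measure at most $(2+A)\delta$, as one sees by enlarging first in $t$ and then in $x$. This product measure is therefore $6A$-smooth.

The clipped value of $f(x)$ is the length of $\{t\in[0,1]:f(x)-t>0\}$. Taking $\epsilon=1/n$ and measuring vertical sections gives $(pAn)^{O_\Phi(p)}$ pairs of functions $0\le g^-\le g^+\le1$. They enclose $\mathcal F$ and satisfy $\mathbb E(g^+-g^-)\le1/n$.

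Let $\mathbb E_n$ denote the sample mean, and put
$$r=\frac{p\log(pAn)+\log(1/\kappa)}n,\qquad \mathcal L_g=(g-Y)^2-(f_0-Y)^2 .$$
Then $\mathbb E\mathcal L_g=\|g-f_0\|^2_{L^2(\mu)}$ and $\mathbb E\mathcal L_g^2\le4\mathbb E\mathcal L_g$. By Bernstein's inequality and a union bound, with probability $1-\kappa$ every pair satisfies
$$\mathbb E_n(g^+-g^-)\le Cr,\qquad|(\mathbb E_n-\mathbb E)\mathcal L_{g^-}|\le\tfrac12\mathbb E\mathcal L_{g^-}+Cr .$$
Since $|\mathcal L_g-\mathcal L_{g^-}|\le2(g^+-g^-)$, the second inequality extends to all $g\in\mathcal F$ with a larger constant. Hence, for every $g\in\mathcal F$,
$$\tfrac12\mathbb E\mathcal L_{\hat g}\le\mathbb E_n\mathcal L_g+O(r)\le\tfrac32\mathbb E\mathcal L_g+O(r).\qquad∎$$

### C.3 Bit extraction

For $s\in[0,1]$ and $\gamma\in\mathbb R^2$, define
$$\lambda_s(\gamma)=(1-s)\gamma_1+s\gamma_2-1+s-s^2 .$$
Its slopes are nonnegative, it is $1$-Lipschitz, and $\lambda_s(\Gamma(t))=-(t-s)^2$. Put
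$$\mathsf b_{s,\eta}=\operatorname{ReLU}(1+\lambda_s/\eta^2),\qquad\Delta_{n,j}=n^2\lambda_{j/n}.$$
In particular, $\Delta_{n,j}(\Gamma(i/n))=-(i-j)^2$.

**Lemma 10 (Digit shift).** For $0<\eta\le1/(2n)$, let
$$T_{n,\eta}=\sum_{j=0}^{n-1}\big(\mathsf b_{j/n,\eta},\ \mathsf b_{j/n+\eta,\eta}\big).$$
Suppose $t=i/n+\eta t'$ with $i\in\{0,\dots,n-1\}$ and $t'\in[0,1]$. At $\Gamma(t)$, summand $i$ equals $\Gamma(t')$ and all other summands vanish. The map $T_{n,\eta}$ is $(n/\eta^2)$-Lipschitz.

*Proof.* We have $\mathsf b_{s,\eta}(\Gamma(t))=\big(1-(t-s)^2/\eta^2\big)_+$. The two centers in summand $i$ give $1-t'^2$ and $1-(1-t')^2$. Every other center is at distance at least $1/n-\eta\ge\eta$ from $t$. Each bump is $\eta^{-2}$-Lipschitz. ∎

*Proof of Proposition 7.* Let $w$ be the largest power of two with $w\le m/8$, and let $J=\lfloor L/6\rfloor$. Set
$$n_1=w,\qquad n_2=wJ,\qquad n_3=k\log_2w,\qquad M=n_1n_2n_3 .$$
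Index the labels $y_{r,a,e}\in\{0,1\}$ by $0\le r<n_1$, $0\le a<n_2$ and $0\le e<n_3$.

For fixed $(r,a)$, group the $n_3$ labels into $k$ digits $j_1,\dots,j_k\in\{0,\dots,w-1\}$. Store them as $\theta_{r,a}=\theta^{(1)}\in[0,1]$, where
$$\theta^{(k+1)}=0,\qquad\theta^{(i)}=\frac{j_i}w+\frac{\theta^{(i+1)}}{2w}.$$

**The core network.** We first build a network $F(\gamma^1,\gamma^2,\gamma^3)$ and evaluate it at the *ideal input*
$$\big(\Gamma(r/n_1),\ \Gamma(a/n_2),\ \Gamma(e/n_3)\big).$$

The units $o_j=\operatorname{ReLU}(1+\Delta_{n_1,j}(\gamma^1))$ equal $\mathbf 1\{j=r\}$. Applying ReLU coordinatewise, define
$$\xi_1=\sum_{a'=0}^{n_2-1}\operatorname{ReLU}\Big(\sum_jo_j\Gamma(\theta_{j,a'})+\Delta_{n_2,a'}(\gamma^2)\,(1,1)\Big).$$
The coordinates of $\Gamma$ lie in $[0,1]$, so only $a'=a$ contributes. Thus $\xi_1=\Gamma(\theta_{r,a})$.

Set $\xi_{i+1}=T_{w,1/(2w)}(\xi_i)$. By Lemma 10, $\xi_i=\Gamma(\theta^{(i)})$. Let $\chi_{i,j}$ be the sum of the two bumps in summand $j$ of step $i$. The coordinates of $\Gamma(t)$ sum to $1+2t(1-t)$. Hence $\chi_{i,j}\in[1,3/2]$ if $j=j_i$, and $\chi_{i,j}=0$ otherwise.

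For a label position $e'$, let $i(e')$ be the digit containing it. Let $\mathcal J(e')$ be the set of digit values in which that bit equals $1$. Define
$$F=\sum_{e'=0}^{n_3-1}\operatorname{ReLU}\Big(\sum_{j\in\mathcal J(e')}\chi_{i(e'),j}+2\Delta_{n_3,e'}(\gamma^3)\Big).$$
Only $e'=e$ can contribute. At the ideal input,
$$F=0\ \text{ if }y_{r,a,e}=0,\qquad F\ge1\ \text{ if }y_{r,a,e}=1. \tag{9}$$
Also $F\ge0$ everywhere.

Put $\bar n=mL$, which bounds each $n_i$. The map $\xi_1$ is $2\bar n^4$-Lipschitz. Each shift, and each sum of the $\chi_{i,j}$ over $j$, is $m^3$-Lipschitz in $\xi_i$. Therefore $F$ is $\Lambda$-Lipschitz with
$$\Lambda=4\bar n^5m^{3k}.$$

**Two input coordinates.** Let $\eta=1/(16\Lambda)$. For a triple $(r,a,e)$, put
$$t_3=e/n_3,\qquad t_2=a/n_2+\eta t_3,\qquad t_1=r/n_1+\eta t_2 ,$$
and center its square at $\Gamma(t_1)$. Define
$$f(x)=F\big(x,\ T_{n_1,\eta}(x),\ T_{n_2,\eta}(T_{n_1,\eta}(x))\big)-\tfrac12 .$$
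At the center, Lemma 10 shows that the three arguments are $\Gamma(t_1),\Gamma(t_2),\Gamma(t_3)$. They lie within $2\eta$ of the ideal input, so $F$ is within $1/8$ of its value in (9).

The function $f$ is $\Lambda\bar n^2\eta^{-4}$-Lipschitz. Hence it has the prescribed sign, with $|f|\ge1/4$, on the square of radius
$$\rho=\frac{\eta^4}{8\Lambda\bar n^2}.$$
This radius satisfies the stated bound. Every weight used is nonnegative.

**Width and depth.** Running sums of ReLU outputs are nonnegative, so a ReLU unit carries such a sum to the next layer exactly. Use:

- one layer for $T_{n_1,\eta}$;
- $J$ layers for $T_{n_2,\eta}$;
- $J$ layers for $\xi_1$;
- $k+1$ layers for the shifts and the summands of $F$, placing each summand directly after its digit layer.

Each layer has at most $3w$ working units, the $w$ units $o_j$, and seven carried values for $\gamma^2,\gamma^3,\xi_1$ and $F$. The width is at most $4w+7\le m$, and the depth is $2J+k+2\le L$. Any remaining layers copy the output sum. ∎

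### C.4 The optimal rate

The next lemma adapts the argument of Ehrenfeucht et al. (1989).

**Lemma 11.** Suppose a class of classifiers depending on $(x_1,x_2)$ realizes all labelings of $M$ squares of radius $\rho\le1/2$, while giving one fixed label to a square of side one. Suppose all the squares lie in $[-3,3]^2$. If $\varepsilon\le1/16$, $A\ge12d$ and $A/\varepsilon\ge192/\rho$, then $n^\star(\varepsilon,A)\ge M/(32\varepsilon)$.

*Proof.* The squares are disjoint, since any two can receive different labels. Spread mass $16\varepsilon/M$ uniformly on each small square and the remaining mass on the fixed square. Make the other coordinates independent and uniform on $[0,1]$.

By (8), collars have measure at most $(2d+32\varepsilon/\rho)\delta$. Since $\|X\|\le3$, the distribution is $(6d+96\varepsilon/\rho)$-smooth, and hence $A$-smooth.

Choose the $M$ labels uniformly at random, and let $n\le M/(32\varepsilon)$. Each small square is unsampled with probability at least $1/2$. In that event its label is independent of the sample. The learner's error on the small squares therefore has mean at least $4\varepsilon$. It never exceeds $16\varepsilon$, so it exceeds $\varepsilon$ with probability at least $1/5$. The same then holds for some fixed labeling. ∎

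*Proof of Theorem 8.* Bartlett et al. (2019) bound the VC dimension of ReLU networks, with skip connections allowed, by $O(pL\log p)$. Hanneke (2016) shows that a class of VC dimension $V$ is learned with $O(V/\varepsilon)$ realizable examples at constant confidence. These give the first term in the upper bound. Theorem 6(a) gives the second, since $A/\varepsilon\ge p$.

For the lower bound, use Proposition 7 and fix one label to be negative. The networks are nondecreasing in $x$, so they are then all negative on $[-1,0]^2$. For an absolute constant $C_1$,
$$\log(192/\rho)\le C_1(\log p+k\log m).$$
Assume $A/\varepsilon\ge p^{2C_1}$ and take
$$k=\min\Big\{\lfloor L/6\rfloor,\ \Big\lfloor\frac{\log(A/\varepsilon)}{2C_1\log m}\Big\rfloor\Big\}\ge1 .$$
Lemma 11 applies to the remaining $M-1$ squares and gives the lower bound. Taking $k=\lfloor L/6\rfloor$ in Proposition 7 gives the lower bound on the VC dimension.

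Finally, $\operatorname{softplus}(Ta)/T$ converges uniformly to $\operatorname{ReLU}(a)$ as $T\to\infty$. The factors $T$ and $1/T$ can be absorbed in the parameters. Because the margin is $1/4$, softplus ICNNs realize the same labelings of the same squares. ∎

### C.5 Convexity without sign constraints

*Proof of Proposition 9.* Use the core network $F$ with $k=J$, taking $w$ and $J$ smaller by a constant factor. Then $M=n_1n_2n_3\ge cpL\log m$. We add labeled tents to a piecewise linear parabola, which we compute by the method of Yarotsky (2017).

**The parabola.** On $[0,1]$, let $Z_n(t)=\operatorname{dist}(nt,2\mathbb Z)$. Let $S_n$ be the piecewise linear interpolant of $t^2$ at the multiples of $1/n$. Then
$$Z_{n'}\circ Z_n=Z_{nn'},\qquad t^2=S_n(t)+\frac{Z_n(t)^2-Z_n(t)}{n^2}.$$
Let $t_1$ be $x_1$ clipped to $[0,1]$. Put $n_4=4$ and $t_{i+1}=Z_{n_i}(t_i)$. Iterating the second identity gives
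$$S_{4M}(t_1)=S_{n_1}(t_1)+\sum_{i=2}^4\frac{S_{n_i}(t_i)-t_i}{(n_1\cdots n_{i-1})^2}.$$

**The labels.** The $M$ grid intervals of length $1/M$ correspond bijectively to the triples $(\lfloor n_it_i\rfloor)_{i\le3}$. The function
$$h=\big(\tfrac14-|t_4-\tfrac12|\big)_+$$
is a tent on the middle half of each interval.

Where $h>0$, each $t_i$ with $i\le3$ is at distance at least $1/(4M)$ from the multiples of $1/n_i$. This follows from $\operatorname{dist}(n_it_i,\mathbb Z)=\min(t_{i+1},1-t_{i+1})$. On that set, $\Gamma(\lfloor n_it_i\rfloor/n_i)$ therefore agrees with a continuous piecewise linear function of $t_i$ having at most $2n_i$ breakpoints.

Feed these three functions to $F$. By (9) and $F\ge0$, the function $\min(h,F)$ equals $h$ on intervals labeled $1$ and vanishes elsewhere. With $\tau=1/(4M^2)$, define
$$f(x)=S_{4M}(t_1)+\tau\min(h,F)+2(x_1-1)_+-x_2 .$$

**Convexity.** The tents have downward slope jumps only at interval midpoints, each of size $2M\tau=1/(2M)$. The function $S_{4M}$ has an upward jump of the same size there. At $x_1=0$ the slope increases from $0$, and at $x_1=1$ it increases to $2$. So $f$ is convex on $\mathbb R^d$ and $3$-Lipschitz.

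**Size.** Besides $F$, the construction uses a constant number of univariate piecewise linear functions with $O(wJ)$ breakpoints. Each is accumulated over $O(J)$ layers of width $O(w)$, with two units per signed carried value. The network thus fits in width $m$ and depth $L$.

**Sample size.** For an interval midpoint $t$, the value of $f$ at $(t,S_{4M}(t)+\tau/8)$ is $\pm\tau/8$ according to the label. Its sign is constant on the square of radius $\tau/32$ around that point. Also $f<0$ on $[0,1]\times[2,3]$ for every labeling. Since $1/\tau\le p^{O(1)}$, Lemma 11 applies and gives $n^\star(\varepsilon,A)\ge M/(32\varepsilon)$. ∎
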